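# Near-Optimal Advice Lower Bounds for Circuit Satisfiability from Polynomial Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan conjectured that, if P ≠ NP, no polynomial-time algorithm can find a satisfying assignment of an $n$-variable formula from $(1-\varepsilon)n$ bits of advice about that assignment. We prove a stronger bound for circuits, assuming one-way functions secure against polynomial-size circuits: even $n-n^{\varepsilon}$ bits of such advice do not suffice. If some planted problem is polynomially hard to refute nondeterministically, the bound also holds for advice that depends on the instance. Under that assumption, every probabilistic polynomial-time algorithm finds a solution of some satisfiable circuit with probability below $2^{-n+n^{\varepsilon}}$. The best earlier bound we know of from polynomial hardness is $2^{-n^{1-\varepsilon}}$, under a weaker, worst-case assumption.

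For formulae we obtain the bound $(1-\varepsilon)n$ from an injective generator with small formulae and hardness $2^{\omega(\sqrt{\lambda\log\lambda})}$ on $\lambda$-bit seeds. We also show that no relativizing proof derives the circuit bound from P ≠ NP alone.

## 1. Introduction

This paper concerns how much an efficient algorithm must be told about an answer before it can find the answer. [Natarajan 1987] showed that a short "theory" does not enlarge the class of families learnable from few examples, although it can reduce the time needed to learn. To measure that effect he considered algorithms that receive advice $e(y)$ about their own output $y$, where $e$ is an arbitrary function. He conjectured that, if P ≠ NP, finding a satisfying assignment of an $n$-variable formula takes essentially $n$ bits of advice. (His bound is printed as $n-O(n)$; we read it as $(1-\varepsilon)n$.)

The question has since reappeared in the study of exponential-time algorithms. Well-known algorithms for $k$-SAT repeat a polynomial-time procedure whose success probability is exponentially larger than $2^{-n}$ [Paturi et al. 1997, Schöning 1999]. Success probability $2^{-g}$ is essentially the same as $g$ bits of advice that may depend on the instance [Drucker et al. 2016]. Can such a procedure do much better than guessing on general circuits?

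Two lower bounds are closest to ours. [Paturi and Pudlák 2010] rule out success probability $2^{-(1-\varepsilon)n}$, even for one-sided decision procedures. They need nearly exponential hardness, namely that circuit satisfiability requires size beyond roughly $2^{n^{\mu}}$ for every $\mu<1$. [Drucker 2013] assumes only NP ⊄ coNP/poly and treats even 3-CNF formulae, but rules out only $2^{-n^{1-\varepsilon}}$. This leaves open that a vanishing fraction of $n$ bits is always enough.

We show that polynomial hardness already forces almost all $n$ bits. For advice on the output, one-way functions imply that more than $n-n^{\varepsilon}$ bits are needed (Theorem 2). For advice on the instance, and for success probability, we obtain the same exponent from an average-case strengthening of NP ⊄ coNP/poly (Theorem 3). Stronger assumptions on injective generators reduce the possible saving to $O(\log n)$ bits and extend the bound $(1-\varepsilon)n$ to formulae (Theorem 4). We do not prove the conjecture from P ≠ NP, and Theorem 5 gives a relativization barrier to doing so.

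The difficulty is that the hard instances must have a *unique* solution. Otherwise the algorithm may concentrate on whichever solution has convenient advice. Leakage-resilient one-way functions [Alwen et al. 2009, Katz and Vaikuntanathan 2009] tolerate advice of nearly full length, but their proofs need the advice to describe a random one of many solutions. Lossy functions [Peikert and Waters 2008] make one solution indistinguishable from many, and highly lossy ones would give our bound on output advice at once. They are known only from structured assumptions. The substitutes built from one-way functions [Hazay et al. 2013, Quach et al. 2021] hide only a vanishing fraction of the input.

Our main tool (Theorem 1) is a hash family that compresses $n$ bits to $n^{\varepsilon}$ bits and yet appears injective at any chosen input $y$. Every efficient test that accepts all keys under which $y$ has no collision must accept most keys. The hash is a chain of layers, so the strings colliding with $y$ form an exponentially large tree. We attach this tree to the path of $y$ by only polynomially many links, and the presence of each link is an instance of a hard problem.

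The chain follows [Naor and Yung 1989]. Sorting inputs by preimage size, repeating in parallel, and hashing both input and output come from [Rompel 1990, Håstad et al. 1999, Haitner et al. 2010]. The hash functions in that line of work make collisions hard to find. Ours make even the existence of a collision hard to detect.

## 2. Preliminaries

Logarithms are to base 2. Affine maps are over GF(2), and a uniformly random affine map takes uniform, pairwise independent values. We write $|G|$ for the size of a circuit $G$, counting its inputs.

A circuit is *uniquely satisfiable* if it has exactly one satisfying assignment. Let $\mathcal C$ be a set of such circuits with $n$ inputs, and let $y_C$ be the solution of $C$. An algorithm $A$ solves $\mathcal C$

(a) with $g$ bits of *output advice*, if there is a function $e$ with $|e(y)|\le g$ and $A(C,e(y_C))=y_C$ for all $C\in\mathcal C$;

(b) with $g$ bits of *instance advice*, if for each $C\in \mathcal C$ some $\alpha$ with $|\alpha|\le g$ gives $A(C,\alpha)=y_C$;

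(c) with *success probability* $p$, if $A$ is probabilistic and $\Pr[A(C)=y_C]\ge p$ for all $C\in\mathcal C$.

Model (a) is Natarajan's. The function $e$ need not be computable. Our lower bounds allow $A$ to be a family of circuits.

A *test* is a circuit of one of two kinds, deterministic or nondeterministic. A nondeterministic test accepts if some setting of its guess bits makes it output 1. A statement that does not name the kind holds for either, with the same kind throughout.

A *generator* is a circuit $G:\{0,1\}^{\lambda}\to\{0,1\}^{\ell}$. It is *$(S,\eta)$-hard* if every test of size at most $S$ that accepts all strings outside the range of $G$ rejects $G(x)$ for at most an $\eta$ fraction of the seeds $x$. A polynomial-size family $G_\lambda$ is *hard* if, for every polynomial $q$ and all large $\lambda$, $G_\lambda$ is $(q(\lambda),2/3)$-hard.

One-way functions are always taken to be secure against polynomial-size circuits. If they exist, so does a pseudorandom generator from $\lambda$ to $\lambda+1$ bits secure against such circuits [Håstad et al. 1999]. This generator is hard for deterministic tests. Indeed, a violating test would accept at least half of all strings but less than a third of the generated ones.

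For nondeterministic tests we need a separate assumption.

**Hypothesis N:** Some polynomial-size family of generators is hard for nondeterministic tests.

By the same calculation, Hypothesis N follows from the super-bits conjecture of [Rudich 1997]. It implies NP ⊄ coNP/poly. It requires neither stretch nor pseudorandomness.

**Example:** Divide $\nu$ vertices into about $\nu^{0.1}$ equal groups. Let the seed specify a graph and one vertex from each group, and let $G$ add all edges among the chosen vertices. Hardness for nondeterministic tests concerns systems of short certificates that cover every graph with no such clique. It says that each such system also certifies, wrongly, a third of the planted graphs. •

**Lemma 1:** Let $T(u,\omega)$ be a test of size $S$, and let $\omega$ have any distribution that does not depend on $u$. Put $p(u)=\Pr_\omega[T\text{ rejects}]$. For any $\theta$ and $0<\eta\le1$, some test of size $\mathrm{poly}(S,1/\eta)$ accepts every $u$ with $p(u)\le\theta$ and rejects every $u$ with $p(u)\ge\theta+\eta$.

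**Proof:** By Hoeffding's inequality and a union bound, some list of $O(S/\eta^2)$ values of $\omega$ estimates $p(u)$ to within $\eta/3$ for all $u$. Build the list into the test, and accept if at least a $1-\theta-\eta/2$ fraction of the runs accept. This rule is monotone in the runs, so it also applies to nondeterministic tests, with separate guess bits for each run. •

The next lemma is the amplification argument of [Yao 1982], adapted to our definition.

**Lemma 2:** Let $G'$ apply $G$ to $\lambda$ independent seeds, and let $\eta\ge2(2/3)^{\lambda}$. If $G$ is $(\mathrm{poly}(S,|G|,1/\eta),2/3)$-hard, then $G'$ is $(S,\eta)$-hard.

**Proof:** Suppose $T$ violates the conclusion. Place $u$ in a random position, fill the other positions with random outputs of $G$, and let $p(u)$ be the probability that $T$ rejects. Then $p(u)=0$ outside the range of $G$.

Let $B=\{x: p(G(x))<\eta/2\lambda\}$. If $B$ had density at least $1/3$, then $T$ would reject a random output of $G'$ with probability at most
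$$(2/3)^{\lambda}+\lambda\,\mathrm E_x[1_B(x)\,p(G(x))]\le\eta .$$
So $B$ has density below $1/3$. Lemma 1 now gives a test violating the hardness of $G$. •

## 3. Hash Functions that Appear Injective

A *keyed function* is a circuit $H$ computing maps $H_\kappa:\{0,1\}^n\to\{0,1\}^m$, where $\kappa$ ranges over all bit strings of some length. The key $\kappa$ *isolates* $y$ if $y$ is the only preimage of $H_\kappa(y)$. We call $H$ *$S$-deceptive* if, for every $y$, every test of size at most $S$ that accepts all keys isolating $y$ accepts at least half of all keys. The test may depend arbitrarily on $y$.

### 3.1 Hits and Misses

Fix a generator $G$. For $0\le j\le\lambda$, consider the seeds $x$ with
$$2^{j-1}<|G^{-1}(G(x))|\le2^j .$$
Fix $j$ so that this set is largest, and call the set $L$. Its density $\beta$ is at least $1/(\lambda+1)$.

Let $M=2^{\mu}\ge2$. A *cell* is a function
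$$\varphi(x)=\big(g(G(x)),\,g'(x)\big),$$
where $g$ and $g'$ are affine maps with $\lambda-j+\mu$ and $j+2$ output bits respectively. We identify the cell with the pair $(g,g')$. Its output has $\lambda+\mu+2$ bits.

A cell *misses* a string $v$ if $\varphi^{-1}(v)$ is empty, and *hits* $v$ otherwise. It hits $v$ *cleanly* if $\varphi^{-1}(v)$ has exactly one element and that element lies in $L$.

**Lemma 3:** Fix $v$, and let $\varphi$ be a uniformly random cell.

(a) $\varphi$ hits $v$ with probability at most $1/4M$.

(b) For $x\in L$, given that $\varphi(x)=v$, the hit is clean with probability at least $1/2$. Hence $\varphi$ hits $v$ cleanly with probability at least $\beta/8M$.

(c) Let $G$ be $(\mathrm{poly}(S,M,|G|),1/2M)$-hard. If a test $T$ of size $S$ accepts every cell that misses $v$, then it rejects at most a $16/(\beta M)$ fraction of the cells that hit $v$ cleanly.

**Proof:** Each seed maps to $v$ with probability $2^{-\lambda}/4M$, which gives (a).

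For (b), condition on $\varphi(x)=v$. Fewer than $2^j$ other seeds share the image $G(x)$, and each maps to $v$ with probability $2^{-j-2}$. Each remaining seed does so with probability $2^{-\lambda}/4M$. The total is at most $1/2$. Summing over $x\in L$ gives the second assertion.

For (c), let $v_1$ be the first $\lambda-j+\mu$ bits of $v$, and put
$$p(u)=\Pr[T\text{ rejects }\varphi\mid g(u)=v_1].$$
To sample from this conditional distribution, choose $g'$ and the linear part of $g$ independently of $u$, and solve for the constant term of $g$. Thus Lemma 1 applies to $p$.

If $u$ is outside the range of $G$, the conditioning leaves each $\varphi(x)$ uniform. So $p(u)\le1/4M$, as in (a). Lemma 1 gives a test that accepts all such $u$ and rejects whenever $p(u)\ge1/2M$. By hardness, $p(G(x))\ge1/2M$ for at most a $1/2M$ fraction of seeds. Hence $\mathrm E_x\,p(G(x))\le1/M$.

A clean hit requires $g(u)=v_1$ for some $u\in G(L)$. For such $u$,
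$$\Pr[g(u)=v_1]=2^{j-\lambda}/M\le(2/M)\Pr_x[G(x)=u].$$
Therefore
$$\Pr[\varphi\text{ hits cleanly and is rejected}]\le\sum_{u\in G(L)}\Pr[g(u)=v_1]\,p(u)\le 2/M^2 .$$
Dividing by $\beta/8M$ completes the proof. •

The next lemma replaces many misses by hits.

**Lemma 4:** Let $G$ be $(\mathrm{poly}(S,M,|G|),1/2M)$-hard. Fix $v_1,\dots,v_K$, a test $T(\varphi_1,\dots,\varphi_K,\omega)$ of size $S$, and a distribution on $\omega$. Suppose that $\Pr_\omega[T\text{ rejects}]\le\theta$ whenever every $\varphi_i$ misses $v_i$. If instead each $\varphi_i$ is drawn independently and uniformly from the clean hits of $v_i$, then
$$\Pr[T\text{ rejects}]\le\theta+17K/(\beta M).$$

**Proof:** Put $\theta_i=\theta+17i/(\beta M)$. We show by induction that the rejection probability is at most $\theta_i$ when the last $i$ cells are random clean hits and the others are arbitrary fixed misses. The case $i=0$ is the hypothesis.

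For the inductive step, fix misses in the first $K-i-1$ positions. Let $p(\varphi)$ be the rejection probability with $\varphi$ in the next position and random clean hits after it. By induction, $p\le\theta_i$ on misses. Lemma 1 gives a test that accepts all misses and rejects whenever $p\ge\theta_i+1/M$. By Lemma 3(c), it rejects at most a $16/(\beta M)$ fraction of clean hits. So the mean of $p$ over clean hits is at most $\theta_{i+1}$.

Each test in this argument is built directly from $T$, so the sizes do not grow with $i$. •

### 3.2 The Construction

**Theorem 1:** There is a constant $c_0$ with the following property. Suppose that $c_0(\lambda+\log n)^8\le n$, and that $G$ has seed length $\lambda$ and is $(\mathrm{poly}(S,n,|G|),n^{-11})$-hard. Then there is an $S$-deceptive keyed function of size $\mathrm{poly}(n,|G|)$ from $n$ bits to at most $c_0(\lambda+\log n)^8$ bits.

**Proof:** Let $M=2^\mu$ be the least power of two that is at least $n^{10}$. Put
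$$d=\lambda+\mu,\qquad\gamma=\beta^2/50,\qquad r=\lceil64d^2\ln n/\gamma^2\rceil,\qquad N=rd .$$
For $c_0$ large enough, $N\le c_0(\lambda+\log n)^8\le n$. In particular $n$ is large, and $r$, $d$, $1/\gamma$ and $1/\beta$ are at most $n$. Also $n^{-11}\le1/2M$ and $2^{-r\gamma/4}\le n^{-2}$.

We use Hoeffding's inequality in one form. A sum of $r$ independent variables in $[0,d]$ departs from its mean by $r\gamma/8$ or more, in a given direction, with probability at most $n^{-2}$.

*Blocks.* A block consists of $M$ cells. It maps a $d$-bit string $z=(x,t)$, with $|x|=\lambda$ and $|t|=\mu$, to $\psi(z)=\varphi_t(x)$. The *fibre* of $z$ is $\psi^{-1}(\psi(z))$. Let $\mathrm{ent}(\psi)$ be the average over $z$ of the logarithm of the fibre size. This is the entropy of a uniform $z$ given $\psi(z)$. Let $a$ be the mean of $\mathrm{ent}(\psi)$ over random blocks.

Given $z=(x,t)$, call a cell $\varphi_{t'}$ *marked* if $t'\ne t$ and it hits $\psi(z)$ cleanly. Let $s$ be the size of the fibre of $z$, and let $s^\circ$ be $s$ minus the number of marked cells. Thus $s^\circ$ is the fibre size after all marked cells are replaced by misses.

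**Claim 1:** For a random block and a random $z$, $\mathrm E\log s^\circ\le a-\gamma$. In particular $a\ge\gamma$.

**Proof:** We have $\mathrm E\log s=a$ and $1\le s^\circ\le s$. By Lemma 3(b), with probability at least $\beta/2$ the seed $x$ is the only preimage of $\psi(z)$ under $\varphi_t$. Given $z$ and $\varphi_t$, the other cells are independent and uniform. Exactly one of them hits $\psi(z)$ cleanly, and the rest miss it, with probability at least
$$(M-1)\cdot\frac{\beta}{8M}\cdot\frac34\ge\frac{3\beta}{64}.$$
So $s=2$ and $s^\circ=1$ with probability at least $3\beta^2/128\ge\gamma$. •

**Claim 2:** Changing at most $n^3$ cells of a block changes $\mathrm{ent}(\psi)$ by at most $\gamma/8$.

**Proof:** Let $I$ indicate that $t$ indexes a changed cell, and put $p=\Pr[I=1]\le n^{-7}$. Writing $\mathrm H$ for entropy, let
$$E=(1-p)\,\mathrm H(z\mid\psi(z),I=0).$$
This quantity is the same before and after the change. For either block,
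$$E\le\mathrm H(z\mid\psi(z))\le E+pd+\mathrm H(I).$$
Finally, $pd+\mathrm H(I)\le n^{-6}+2n^{-3.5}\le\gamma/8$. •

*Layers.* A layer maps $N$ bits to $N-1$ bits. Its key consists of

(a) a shift $\sigma\in\{0,1\}^N$;

(b) $r$ blocks, defining $\Psi(z_1,\dots,z_r)=(\psi_1(z_1),\dots,\psi_r(z_r))$;

(c) affine maps $h_1$ and $h_2$, with $\lceil r(a-5\gamma/8)\rceil$ and $N-1$ output bits respectively.

On input $w$, the layer sets $z=w\oplus\sigma$ and outputs $h_2(\Psi(z),h_1(z))$.

The function $H$ is a chain of $n-N+1$ layers with separate keys. Its initial state is the first $N-1$ bits of the input. Each layer is applied to the current state together with the next input bit, and produces the next state. The last state is the output. The size of $H$ is $\mathrm{poly}(n,|G|)$.

*The keys that isolate $y$.* Fix $y$. From now on, $z$ denotes the shifted input of a layer in the computation on $y$. Once the other parts of the key are fixed, the sequence of shifts and the sequence of strings $z$ determine each other. We may therefore sample a uniform key by choosing the strings $z$, the cells and the maps $h_1,h_2$ independently and uniformly, and then computing the shifts.

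Suppose that in every layer, $z$ is the only preimage of its value under $z'\mapsto h_2(\Psi(z'),h_1(z'))$. Working backwards from the last layer shows that the key then isolates $y$.

The *skeleton* of a key consists of the strings $z$, the positions of the marked cells, and all unmarked cells. It determines $\Psi(z)$ and every $s^\circ$. Given the skeleton, the marked cells are independent uniform clean hits, and the maps $h_1,h_2$ are uniform and independent of them. Call a skeleton *good* if

(i) at most $n^3$ cells are marked in all;

(ii) in every layer, $\sum_{b=1}^r\log s^\circ_b\le r(a-7\gamma/8)$;

(iii) in every layer, some choice of the marked cells gives $\sum_{b=1}^r\mathrm{ent}(\psi_b)\ge r(a-\gamma/8)$.

By Lemma 3(a), the expected number of marked cells is at most $nr/4$. So (i) fails with probability at most $1/n$. By Hoeffding's inequality and Claim 1, each of (ii) and (iii) fails with probability at most $1/n$. A skeleton is therefore good with probability at least $1-3/n$.

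**Claim 3:** Fix a good skeleton, and put arbitrary misses in the marked positions. With probability at least $1-7/n$ over the maps $h_1,h_2$, the resulting key isolates $y$.

**Proof:** Consider one layer. By (ii), the fibre of $z$ under $\Psi$ has size at most $2^{r(a-7\gamma/8)}$. So $h_1$ separates $z$ from the rest of this fibre, except with probability at most $2^{-r\gamma/4}\le n^{-2}$.

We next count the values taken by the pair $(\Psi,h_1)$. By (i), (iii) and Claim 2,
$$\sum_b\mathrm{ent}(\psi_b)\ge r(a-\gamma/4).$$
For a uniform $z'$, the logarithm of its fibre size under $\Psi$ is a sum of $r$ independent variables with total mean $\sum_b\mathrm{ent}(\psi_b)$. Hence at most $2^N/n^2$ strings lie in fibres smaller than $2^{r(a-3\gamma/8)}$. The other strings occupy at most $2^{N-r(a-3\gamma/8)}$ fibres. Whatever $h_1$ is, the pair $(\Psi,h_1)$ therefore takes at most
$$2^N/n^2+2^{N-r(a-3\gamma/8)}\cdot2^{r(a-5\gamma/8)+1}\le3\cdot2^N/n^2$$
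values.

Since $h_2$ has $N-1$ output bits, it separates the value at $z$ from all the others, except with probability at most $6/n^2$. Summing both failure probabilities over the layers proves the claim. •

*Deception.* Let $T$ be a test of size $S$ that accepts all keys isolating $y$, and fix a good skeleton. Form a test that receives the marked cells and the maps $h_1,h_2$, computes the shifts, and runs $T$ on the resulting key. Its size is $S+\mathrm{poly}(n,|G|)$.

By Claim 3, this test satisfies the hypothesis of Lemma 4 with $\theta=7/n$, where $\omega$ is the list of all maps $h_1,h_2$. So, given the skeleton, $T$ rejects a uniform key with probability at most
$$7/n+17n^3/(\beta M)\le8/n .$$
Allowing for skeletons that are not good, $T$ rejects at most an $11/n\le1/2$ fraction of all keys. •

## 4. Lower Bounds on Advice

### 4.1 Circuits

For a keyed function $H$, let $C_{\kappa,v}$ be the circuit that accepts $y$ exactly when $H_\kappa(y)=v$. It is obtained by substituting the constants $\kappa$ and $v$ into one fixed circuit. If $H$ is given by formulae, then $C_{\kappa,v}$ is a formula. Let $\mathcal C_H$ consist of those $C_{\kappa,v}$ that are uniquely satisfiable.

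**Lemma 5:** Let $A$ be a circuit, and let $H$ be a $\mathrm{poly}(|A|,|H|)$-deceptive keyed function from $n$ bits to $m$ bits.

(a) If the tests are deterministic and $A$ solves $\mathcal C_H$ with $g$ bits of output advice, then $g\ge n-m-2$.

(b) If the tests are nondeterministic, the same bound holds for instance advice.

(c) If the tests are nondeterministic and $A$ solves $\mathcal C_H$ with success probability $p$, then $p\le\mathrm{poly}(|H|)\,2^{m-n}$.

**Proof:** (Part (a)) For each $y$, let $T_y$ accept $\kappa$ when
$$A(C_{\kappa,H_\kappa(y)},e(y))=y .$$
Both $y$ and $e(y)$ are constants built into $T_y$. This test accepts every key isolating $y$, so it accepts at least half of all keys.

By averaging, some one key $\kappa$ is accepted by $T_y$ for at least $2^{n-1}$ strings $y$. Each of these strings is determined by the pair $(H_\kappa(y),e(y))$. There are at most $2^{m+g+1}$ such pairs, so $g\ge n-m-2$.

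(Part (b)) Let $T_y$ guess a string $\alpha$ of length at most $g$, and accept if $A(C_{\kappa,H_\kappa(y)},\alpha)=y$. The same count applies.

(Part (c)) We may assume $p\ge2^{-n}$. Put $k=\lceil\log(2/p)\rceil$, and let a random affine map send $k$-bit strings to random tapes for $A$. For a fixed instance, Chebyshev's inequality shows that one of these $2^k$ tapes succeeds with probability at least $1/2$.

There are at most $2^{\mathrm{poly}(|H|)}$ instances, so some list of $\mathrm{poly}(|H|)$ affine maps serves them all. Build the list into $A$. Naming a map and its argument takes $\log(1/p)+O(\log|H|)$ bits of instance advice. Now apply (b). •

Write $\mathrm{USAT}(n,s)$ for the set of uniquely satisfiable circuits with $n$ inputs and size at most $s$. We can now state the two main results.

**Theorem 2:** Suppose one-way functions exist. For every $0<\varepsilon<1$ there is a polynomial $s$ with the following property. For every polynomial-size circuit family $A$ and all large $n$, $A$ does not solve $\mathrm{USAT}(n,s(n))$ with $n-n^{\varepsilon}$ bits of output advice.

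**Theorem 3:** Suppose Hypothesis N holds. Then the conclusion of Theorem 2 also holds for $n-n^{\varepsilon}$ bits of instance advice, and for success probability $2^{-n+n^{\varepsilon}}$.

**Proof of Theorems 2 and 3:** Take a family of generators that is hard for the relevant kind of test, and set $\lambda=\lceil n^{\varepsilon/17}\rceil$. Every polynomial in $n$ is bounded by a polynomial in $\lambda$. So Lemma 2 gives a generator with seed length $\lambda^2$ that is $(q(n),n^{-11})$-hard, for every polynomial $q$ and all large $n$.

Theorem 1 then gives a keyed function of fixed polynomial size and output length $m=O(n^{16\varepsilon/17})$. Its construction does not depend on $S$, so it is deceptive for every polynomial size once $n$ is large. Apply Lemma 5. •

Theorem 2 also yields a fine hierarchy for learning with background information. In Framework 2 of [Natarajan 1987], the learner receives random examples and a theory that is a function of the target. It must output a member of the family that is probably approximately correct, under any distribution on inputs.

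**Corollary:** Suppose one-way functions exist. For every $0<\varepsilon<1$ there is $\delta>0$ such that the following holds for every polynomial-time computable $g$ with $n^{\Omega(1)}\le g(n)\le n^{\delta}$. Some family is polynomial-time learnable with theories of length $g$, but not with theories of length $g-g^{\varepsilon}$.

**Proof:** For $y\in\{0,1\}^{g(n)}$, let $f_{n,y}$ read an $n$-bit input as a circuit $C$ and return $C(y)$, padded to length $n$. It returns zeros on all other inputs. The theory $y$ suffices for learning.

Choose $\delta$ so that the circuits of Theorem 2 with $g(n)$ inputs fit in $n$ bits. If the distribution is concentrated on a circuit whose unique solution is $y$, a successful learner must output $y$. Repeating the learner, checking its answers and fixing its coins gives a circuit family that uses the theory as output advice. Theorem 2 now bounds the length of the theory. •

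### 4.2 Logarithmic Savings and Formulae

For injective generators there is a simpler construction, which compresses faster. Here $j=0$ and $\beta=1$.

Fix an integer $c$ and put $M=2^{2c}$. A *gate* consists of $2^{3c}$ cells. It maps $(x,t)$, of length $\lambda+3c$, to $\varphi_t(x)$, of length $\lambda+2c+2$. A *network* applies a sequence of gates to an $n$-bit string. Each gate replaces the bits in some fixed positions by its output. The key lists the cells of all the gates.

**Lemma 6:** Let $n\ge9$ and $c\ge3\log n$. If $G$ is injective and $(\mathrm{poly}(S,2^c,|G|),2^{-2c-1})$-hard, then every network is $S$-deceptive.

**Proof:** Each gate shortens the string, so there are at most $n$ gates. Fix $y$ and reveal, in order, the one cell that each gate uses on $y$. This determines the output $v$ of every gate, and leaves the other cells independent and uniform.

The cell in use has a second preimage of $v$ with probability at most $1/4M$. Any other cell has two or more preimages of $v$ with probability at most $(1/4M)^2$. Over the whole network, these events have total probability at most $n2^{-c}$.

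Mark the unused cells that hit $v$ cleanly. Their expected number is at most $n2^c/4$, so it exceeds $n2^c$ with probability at most $1/4$.

Now fix the marked positions and the unmarked cells, avoiding all of these bad events. Any misses in the marked positions give a key that isolates $y$. By Lemma 4 with $\theta=0$, a test accepting all such keys rejects with conditional probability at most $17n2^c/M=17n2^{-c}$. Its overall rejection probability is at most $1/4+18n2^{-c}\le1/2$. •

**Theorem 4:** Let $G_\lambda$ be a polynomial-size family of injective generators. Let $A$ be any polynomial-size circuit family, and let $n$ be large.

(a) Suppose $G_\lambda$ is $(2^{\delta\lambda},2^{-\delta\lambda})$-hard, for some $\delta>0$ and all large $\lambda$. Then $A$ needs $n-O(\log n)$ bits of output advice to solve the uniquely satisfiable circuits of some fixed polynomial size. The implied constant depends on $A$.

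(b) Suppose each output bit of $G_\lambda$ has a polynomial-size formula. Suppose also that, for every constant $b$ and all large $\lambda$, $G_\lambda$ is $(2^{b\sqrt{\lambda\log\lambda}},2^{-b\sqrt{\lambda\log\lambda}})$-hard. Then for every $\varepsilon>0$, $A$ needs more than $(1-\varepsilon)n$ bits of output advice to solve the uniquely satisfiable $n$-variable formulae of some polynomial size depending on $\varepsilon$.

If the hardness holds for nondeterministic tests, both bounds hold for instance advice. The success probability is then at most $n^{O(1)}2^{-n}$ in (a) and $2^{-(1-\varepsilon)n}$ in (b).

**Proof:** Put $c=\lceil3\log n\rceil$. By Lemmas 5 and 6, it suffices to construct suitable networks.

(Part (a)) Apply gates until fewer than $\lambda+3c$ bits remain. When $\lambda=O(\log n)$, we have $|G_\lambda|\le n$ for large $n$, so the network has fixed polynomial size. The hardness required is then a polynomial in $n$ that depends only on $A$. Taking $\lambda$ to be a large enough multiple of $\log n$ supplies it. The output length is $O(\log n)$.

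(Part (b)) Let $\lambda$ be least with $\lambda\log\lambda\ge c^2$. The assumed hardness then exceeds every polynomial in $n$. Put $k=\lceil\lambda/c\rceil$, so that $k\log\lambda=O(c)$.

Join $k$ gates in a chain. Each gate after the first takes its $x$ from the first $\lambda$ output bits of its predecessor. Each gate takes its $t$ from bits that the chain has not yet touched. The chain reads $B=\lambda+3ck\le4ck$ bits and shortens them by $(c-2)k\ge B/5$.

A *pass* applies such chains to disjoint groups of $B$ bits, leaving fewer than $B$ bits untouched. After $q$ passes, at most $(4/5)^qn+5B$ bits remain. Since $B=O(\log^2n)$, a constant $q$ makes this at most $\varepsilon n/2$.

It remains to bound the formula size. Suppose the bits entering a pass have formulae of size $F$, and the bits of $x$ at some gate have formulae of size $F'$. An output bit of that gate is an affine combination of the bits of $G(x)$ and $x$. Each coefficient is a key bit selected by $t$, and so has a formula of size $2^{O(c)}F$. The output bit therefore has a formula of size
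$$\lambda^{O(1)}\big(F'+2^{O(c)}F\big).$$
Over a whole chain this gives size $\lambda^{O(k)}2^{O(c)}F=2^{O(c)}F$. After $q$ passes the size is $2^{O(qc)}=n^{O(1)}$. •

Part (a) is optimal up to the implied constant, since exhaustive search can supply any $O(\log n)$ omitted bits.

### 4.3 The Hypothesis P ≠ NP, and an Open Problem

The proof of Theorem 2 remains valid when all circuits have gates for a common oracle. No proof with this property can use P ≠ NP as its only assumption.

**Theorem 5:** Relative to some oracle, P ≠ NP, and yet a polynomial-time algorithm solves all uniquely satisfiable $n$-input oracle circuits with $O(\sqrt n\log n)$ bits of output advice.

**Proof:** Choose independent random passwords $\pi_{n,i}$ of length $\lceil\sqrt n\rceil$. A query of *level* $i$ is a triple $(C,\pi,b)$ padded to length $2^{2^i}$, where $C$ is an oracle circuit whose description has length at most $2^{2^{i-1}}$. Such a circuit can make only queries of lower levels.

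If $C$ has $n$ inputs, is satisfiable, and $\pi=\pi_{n,i}$, the oracle returns bit $b$ of the first satisfying assignment of $C$. In all other cases it returns 0.

A circuit of description length $s\ge2^n$ can be solved by exhaustive search. Any shorter one fits in a query of length at most $s^4$ and level at most $\log n+2$, apart from finitely many cases. So the passwords $\pi_{n,i}$ for these levels suffice as advice.

Let $i_n$ be the first level that can hold the conjunction of $n$ variables. One query verifies $\pi_{n,i_n}$. If P = NP, some machine therefore prints this password in time $n^k$ for all large $n$. Fix a machine with this running time. Its queries have level at most $I=i_n+k$. For $i_n\le i\le I$, define
$$Q_I=n^k,\qquad t_i=\log^2(nQ_i),\qquad Q_{i-1}=Q_i(1+n^k2^{t_i}).$$
There are only $k+1$ such levels, so every $t_i$ is polylogarithmic in $n$.

Simulate the machine as follows. Answer queries below level $i_n$ truthfully. At a level $i\ge i_n$, answer 0 if the circuit has more than $t_i$ inputs. Otherwise check the password and search exhaustively, simulating the circuit's own queries by the same rules.

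The simulation makes at most $Q_i$ queries at level $i\ge i_n$. It is independent of all passwords $\pi_{n',i}$ with $i_n\le i\le I$ and $n'>t_i$, and for large $n$ these include $\pi_{n,i_n}$. It is faithful unless some query contains the corresponding one of these passwords. That has probability at most
$$\sum_iQ_i2^{-\sqrt{t_i}}=(k+1)/n .$$
So the machine prints $\pi_{n,i_n}$ with probability at most $(k+1)/n+2^{-\sqrt n}$. The probability that it succeeds for all large $n$ is zero. There are countably many machines, so P ≠ NP with probability one. •

Theorem 5 does not exclude non-uniform worst-case assumptions. We leave open whether Theorem 2 follows from NP ⊄ P/poly, and whether Theorem 3 follows from NP ⊄ coNP/poly. We also do not know whether the assumptions of those two theorems suffice for formulae. The usual conversion of circuits to formulae adds variables, and so does not preserve the bound.

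## 5. Conclusion

We constructed, from any polynomially hard planted problem, a hash family that discards almost all of its input and yet appears injective at any chosen point. If one-way functions exist, it follows that advice about the solution of a circuit must be almost as long as the solution. If the planted problem also resists nondeterministic refutation, no polynomial-time search for a solution improves on guessing by a factor of $2^{n^{\varepsilon}}$ in the worst case. Under stronger assumptions on injective generators, the possible saving falls to $O(\log n)$ bits for circuits, and Natarajan's conjectured bound holds for formulae.
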